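# ASYMPTOTIC LINEARITY OF RANK STATISTICS WITH SQUARE-INTEGRABLE SCORES: A THIRD MOMENT CRITERION

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** Jurečková's estimate of regression coefficients [7] rests on the uniform asymptotic linearity of a vector of rank statistics. Her score-generating function $\varphi$ is monotone and square-integrable, and she admits exact and approximate scores on equal terms. At a single value of the parameter, exact scores need only square integrability [2]. We ask whether this also suffices for uniform linearity.

Suppose that the number of regressors is fixed, that they satisfy Noether's condition, and that their limiting covariance matrix is nonsingular. We prove the following.

*With exact scores, uniform linearity holds for every square-integrable $\varphi$ and every error density of finite Fisher information if and only if the regressors have bounded weak third moments* (Theorems 3.1 and 4.1).

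For almost every realization of i.i.d. regressors the criterion becomes $E|c_1|^3<\infty$, and it then applies to each density separately. With approximate scores, linearity can fail for a continuous $\varphi$, even in the balanced two-sample problem (Theorem 4.2). Section 5 applies the positive result to a localized form of the estimate of [7].

The linearity theorems of [6] and [7] were developed further in [8] and [9]. Heiler and Willers [3] removed the concordance conditions on the regressors. These results cover at most differences of monotone square-integrable functions. Tu, Wu, Zhang and Zhou [12] recently obtained expansions with rates in growing dimension, for bounded piecewise Lipschitz scores and sub-Gaussian regressors. In all this work $\varphi$ has locally bounded variation, whereas the optimal score of a density with finite information may have unbounded variation on every interval.

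Our proof replaces monotonicity by a maximal inequality (Theorem 3.2). It uses three familiar devices: change of measure, as in [7] and [12]; sample splitting, as in [11]; and chaining with separate treatment of large terms, as in [1].

**2. Notation and assumptions.** The regressors $c_1,\dots,c_N\in\mathbb R^K$ may depend on $N$, and $K$ is fixed. Put
$$x_i=N^{-1/2}(c_i-\bar c),\qquad z_i=|c_i-\bar c|.$$

ASSUMPTION 1. The $Y_i$ are independent with distribution functions $F(y-\alpha-\Delta^0\cdot x_i)$. The density $f$ of $F$ is absolutely continuous, and $I=\int f'^2/f<\infty$.

ASSUMPTION 2. $\sum x_ix_i'\to\Sigma$, a positive definite matrix, and $\max_i|x_i|\to0$.

ASSUMPTION 3. There is a constant $B$ such that
$$\#\{i:z_i>z\}\le BNz^{-3}\qquad\text{for all }z>0\text{ and all }N.$$

Assumption 3 holds, for instance, when $N^{-1}\sum z_i^3$ is bounded.

Let $R_i(\Delta)$ be the rank of $e_i(\Delta)=Y_i-\Delta\cdot x_i$, ties being broken by index, and let
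$$S_N(\Delta)=\sum_{i=1}^N x_i\,a_N(R_i(\Delta)).\tag{2.1}$$
The *exact* and the *approximate* scores are, respectively,
$$a_N(r)=E\varphi(U_N^{(r)}),\tag{2.2}$$
$$a_N(r)=\varphi(r/(N+1)),\tag{2.3}$$
where $U_N^{(r)}$ is the $r$th of $N$ uniform order statistics. Write
$$\varphi(u,f)=-\frac{f'}{f}(F^{-1}(u)),\qquad \gamma=\int_0^1\varphi(u)\varphi(u,f)\,du,\qquad A^2=\int_0^1\varphi^2-\Big(\int_0^1\varphi\Big)^2 .$$
The property under study is that, for every $T>0$,
$$\sup_{|t|\le T}|S_N(\Delta^0+t)-S_N(\Delta^0)+\gamma\Sigma t|\to0\quad\text{in probability}.\tag{L}$$

For $1\le r\le N$ put $\rho(r)=\min(r,N+1-r)$ and $\ell(r)=\rho(r)^{1/2}$. We measure a sequence of scores $b(1),\dots,b(N)$ by
$$\|b\|^2=\sum_{r\le N}b(r)^2+\sum_{r<N}\rho(r)\,(b(r+1)-b(r))^2.\tag{2.4}$$
The symbol $\|\cdot\|_q$, with a subscript, denotes an $L^q$ norm.

REMARK 1. In the proofs we take $\alpha=0$ and $\Delta^0=0$. We write $P_t$ for the law under which the $e_i(t)$ are i.i.d. with distribution $F$, and $P=P_0$. Under $P_t$ the ranks $R_i(t)$ form a uniform random permutation.

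REMARK 2. Put $F_*=\min(F,1-F)$. Schwarz's inequality gives
$$f\le(IF_*)^{1/2},\tag{2.5}$$
so $F^{1/2}$ and $(1-F)^{1/2}$ are Lipschitz. The density $f$ is uniformly continuous. The function $g=f^{1/2}$ is absolutely continuous with $\int g'^2=I/4$, whence $\|g(\cdot+h)-g\|_2\le I^{1/2}|h|/2$.

**3. Asymptotic linearity of $S_N$ with exact scores.**

THEOREM 3.1. *Under Assumptions 1–3, with the scores (2.2), property (L) holds for every $\varphi\in L^2(0,1)$.*

We shall deduce this from an inequality for arbitrary scores.

THEOREM 3.2. *Let Assumptions 1–3 hold. For any $T>0$ and $\varepsilon>0$ there are $M$ and $N_0$ such that, for all $N\ge N_0$ and all $b$,*
$$P\Big\{\sup_{|t|\le T}\Big|\sum_i(c_i-\bar c)\,b(R_i(\Delta^0+t))\Big|>M\|b\|\Big\}\le\varepsilon.$$

The proofs need eight lemmas. Fix $T\ge1$ and $\varepsilon>0$, and let $\mathbb B=\{|t|\le T\}$. A *$\delta$-net* is a subset of $\mathbb B$ with at most $C\delta^{-K}$ points that comes within $\delta$ of every point of $\mathbb B$.

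Constants $C$ may depend on $f$, the sequence of designs, $T$, $\varepsilon$ and the order $q$ of a moment. We take $N$ above a threshold depending on the same quantities. Neither the constants nor the threshold depend on the scores, the weights, or the parameters $m,w,\lambda$ below.

LEMMA 3.1. *The exact scores satisfy $\|a_N\|^2\le5N\|\varphi\|_2^2$.*

PROOF. Let $p_r$ and $\tilde p_r$ be the Beta$(r,N+1-r)$ and Beta$(r,N-r)$ densities. Since $a_N(r)=\int\varphi p_r$ and $\sum p_r=N$, we have $\sum a_N(r)^2\le N\|\varphi\|_2^2$.

With $v_r=r(N-r)/N$,
$$p_{r+1}(u)-p_r(u)=\tilde p_r(u)(Nu-r)/v_r,\qquad \int(Nu-r)^2\tilde p_r(u)\,du\le v_r .$$
Hence $v_r(a_N(r+1)-a_N(r))^2\le\int\varphi^2\tilde p_r$. Now use $\rho(r)\le4v_r$ and $\sum_{r<N}\tilde p_r=N-1$. □

LEMMA 3.2. *If $\|b\|\le1$, there is a sequence $b^*\ge|b|$ with $\sum b^*(r)^2\le C$ and $b^*(r)\le C\rho(r)^{-1/4}$ that has the following properties.*

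(i) *For any $r,r',r''$, with $\theta=\max(|r'-r|,|r''-r|)/\ell(r)$,*
$$|b(r')-b(r'')|^2\le b^*(r)^2(1+\theta)^7\,|r'-r''|/\ell(r).$$

(ii) *Let $v\ge1$ and $\tau>0$. The number of $r$ for which some $r'$ satisfies $|b(r')|>\tau$ and $|r'-r|\le v(\ell(r)+v)$ is at most*
$$Cv\,\#\{r:b^*(r)>\tau\}+Cv^2\,1\{\tau<1\}.$$

PROOF. Let $\beta_k$ be the sum of the terms of (2.4) with index $k$, so that $\sum\beta_k\le1$. Put
$$b^\circ(r)^2=\sum_k\beta_k\,\ell(r)^{-1}\big(1+|k-r|/\ell(r)\big)^{-5}.$$
With $y=|k-r|/\ell(r)$ we have $|\ell(k)-\ell(r)|\le y$. Therefore
$$\ell(r)\le\ell(k)(1+y),\qquad 1+|k-r|/\ell(k)\le(1+y)^2.$$
The coefficient of $\beta_k$ is thus at most $\ell(k)^{-1}(1+|k-r|/\ell(k))^{-2}$, whose sum over $r$ is at most 3. So $\sum b^\circ(r)^2\le3$, and clearly $b^\circ(r)^2\le1/\ell(r)$.

Summing over $k$ between $r'$ and $r''$, we get
$$|b(r')-b(r'')|^2\le|r'-r''|\sum\frac{\beta_k}{\rho(k)}\le|r'-r''|\,\frac{(1+\theta)^2}{\rho(r)}\,\ell(r)(1+\theta)^5b^\circ(r)^2.$$
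This is (i) for $b^\circ$.

At least $\ell(r)$ indices $k$ satisfy $|k-r|\le\ell(r)$, so one of them has $b(k)^2\le32b^\circ(r)^2$. If $|r'-r|\le\ell(r')$, then $\ell(r')\le2\ell(r)$. By (i), for $b^*=Cb^\circ$ with $C$ large enough,
$$|b(r')|\le b^*(r)\qquad\text{whenever }|r'-r|\le\ell(r').\tag{3.1}$$

In (ii) we may suppose $\tau<1$, because $|b|\le1$. From $\ell(r)\le\ell(r')+|r-r'|^{1/2}$ we get
$$|r-r'|\le2v\ell(r')+3v^2.$$
If $\ell(r')\le v$, then $\rho(r)\le6v^2$, which allows at most $12v^2$ values of $r$. Otherwise $|r-r'|\le5v\ell(r')$. From the intervals $[r'-\ell(r'),r'+\ell(r')]$ of this second kind, choose a maximal disjoint family in order of decreasing length. Every remaining $r$ lies within $7v\ell(r')$ of a chosen centre $r'$. By (3.1), each chosen interval contains at least $\ell(r')$ indices with $b^*>\tau$. This proves (ii). □

The next lemma is a one-sided form of the tightness of the likelihood ratio process (compare [5]). It lets us compute near any point $t$ as though $t$ were the true parameter.

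LEMMA 3.3. *Under Assumptions 1 and 2 there are events $\Omega=\Omega_N$ with $P(\Omega)\ge1-\varepsilon$ such that*
$$P(\Omega\cap E)\le C\,P_t(E)\qquad\text{for all }t\in\mathbb B\text{ and all events }E.\tag{3.2}$$

PROOF. Put $W_i(t)=g(e_i(t))/g(Y_i)-1$. It suffices to show that $\inf_{\mathbb B}\prod(1+W_i(t))^2$ is bounded away from zero in probability. We have $W_i(0)=0$ and
$$|W_i(t)-W_i(s)|^2\le|t-s|\,\Gamma_i,\qquad \Gamma_i=\frac{|x_i|}{f(Y_i)}\int_{|h|\le T|x_i|}g'(Y_i+h)^2\,dh .$$
Here $\sum E\Gamma_i\le C$. By continuity of translation in $L^1$, the variables $\Gamma_i/|x_i|^2$ with $x_i\neq0$ are uniformly integrable. Hence $\max\Gamma_i\to0$ in probability, and so does $\max_i\sup_t|W_i(t)|$.

By Remark 2, $\sum|EW_i(t)|=\frac12\sum\|g(\cdot-t\cdot x_i)-g\|_2^2\le C$. Symmetrization and Dudley's entropy bound [13, Lemma 2.3.1 and Corollary 2.2.8], applied with the metric $(|t-s|\sum\Gamma_i)^{1/2}$, give
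$$E\sup_{\mathbb B}\Big|\sum(W_i(t)-EW_i(t))\Big|\le C\,E\Big(\sum\Gamma_i\Big)^{1/2}\le C.$$
Finally, $\log(1+W)\ge W-W^2$ for $|W|\le\frac12$, and $\sum W_i(t)^2\le T\sum\Gamma_i$. □

For $s\in\mathbb B$ and $\delta>0$ put
$$\nu_i=\#\{j\ne i:|e_j(s)-e_i(s)|\le\delta(|x_i|+|x_j|)\},\qquad\zeta_i=\delta(1+z_i).$$
Then $|R_i(t)-R_i(s)|\le\nu_i$ whenever $|t-s|\le\delta$.

LEMMA 3.4. *Under $P_s$, conditionally on $R_i(s)=r$, we have $\|\nu_i\|_q\le C(1+\zeta_i\ell(r)+\zeta_i^2)$.*

PROOF. Take $s=0$. By Remark 2, an interval of radius $h$ about $y$ has probability at most $C(hF_*(y)^{1/2}+h^2)$. Therefore
$$\sigma_i(y):=E(\nu_i\mid Y_i=y)\le C\big(\zeta_i(NF_*(y))^{1/2}+\zeta_i^2\big).$$

Suppose $R_i(0)=r$ and delete $k$ specified other observations. The rank of $Y_i$ in the remaining sample then lies in $[r-k,r]$. Given $Y_i$, this last event is independent of the deleted observations. Summing over ordered $k$-tuples gives
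$$E\big(\nu_i(\nu_i-1)\cdots(\nu_i-k+1)\mid R_i(0)=r\big)\le\frac N{N-k}\sum_{r'}E\,\sigma_i\big(F^{-1}(U_{N-k}^{(r')})\big)^k,$$
where $r'$ runs through $[r-k,r]\cap[1,N-k]$.

For each of these order statistics $U$, the variable $N\min(U,1-U)$ has $L^k$ norm at most $C\rho(r)$. So the $k$th factorial moment is at most $C(\zeta_i\ell(r)+\zeta_i^2)^k$, and the lemma follows. □

In the next three lemmas
$$Z(t)=\sum_id_i\,b(R_i(t)),\qquad |d_i|\le1,\quad\|b\|\le1.$$
The mean $\mu=E_tZ(t)$ does not depend on $t$. If at most $n$ of the weights $d_i$ are nonzero, then under $P_t$
$$\|Z(t)-\mu\|_q\le C\big((n/N)^{1/2}+\max|b|\big).\tag{3.3}$$
To see this, separate the positive and negative weights and reduce by convexity to weights 0 and 1. Then $Z(t)$ is the sum of a sample drawn without replacement. By [4, Theorem 4], its absolute central moments are at most those for sampling with replacement, and Bernstein's inequality gives (3.3).

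The main step is a bound on the increments of $Z$.

LEMMA 3.5. *Let $m\ge2$, and suppose $b(r)=0$ whenever $\rho(r)\le m$. If $s,t\in\mathbb B$ and $|t-s|\le m^{-2}$, then under $P$, for every $q\ge2$,*
$$\|(Z(t)-Z(s))1_\Omega\|_q\le Cm^{-1/20}.$$

PROOF. We may suppose $m\le N$.

*Reduction to pairs.* Adding a constant to all the weights does not change $Z(t)-Z(s)$. At the cost of a factor 2, we may therefore suppose that they sum to zero over $\{i:z_i\le m\}$. The indices with $z_i>m$ contribute at most $C(m^{-3/2}+m^{-1/4})$, by (3.2), (3.3) and Lemma 3.2. We discard their weights.

By convexity it remains to treat the extreme points of the set $\{|d_i|\le1,\ \sum d_i=0\}$. The nonzero weights then form disjoint pairs $(+1,-1)$, all with $z_i\le m$.

Distribute these pairs among $L=\lceil6m^{1/5}\rceil$ groups $G$, each with $|G|\le3N/L\le N/2$. For $i\in G$ we estimate the rank from the observations outside $G$:
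$$Q_G(t,y)=1+\Big\lfloor\frac{N-1}{N-|G|}\,\#\{j\notin G:e_j(t)<y\}\Big\rfloor,\qquad Q_i(t)=Q_G(t,e_i(t)).$$
Put $\tilde Z(t)=\sum d_ib(Q_i(t))$.

*A bound for sums of squares.* Let $r_i',r_i''$ be random elements of $\{1,\dots,N\}$, defined for $i$ in a fixed set. Suppose that under $P_t$, given $R_i(t)=r$, the variables $(r_i'-r)/\ell(r)$ and $(r_i''-r)/\ell(r)$ have every $L^q$ norm at most $C$. Suppose also that their difference has every $L^q$ norm at most $C(\ell(r)^{-1}+\eta)$. Then
$$\Big\|\sum_i(b(r_i')-b(r_i''))^2\Big\|_q\le C(m^{-1/2}+\eta).\tag{3.4}$$

Indeed, index the terms by $r=R_i(t)$ and apply Lemma 3.2(i). A term with $\rho(r)\ge m/2$ has norm at most $Cb^*(r)^2(m^{-1/2}+\eta)$. A term with $\rho(r)<m/2$ vanishes unless $\theta\ge(m/2)^{1/2}$, so its norm is at most $Cb^*(r)^2m^{-1/2}$. Minkowski's inequality gives (3.4).

*Comparison of $Z$ with $\tilde Z$.* Work under $P_t$. Given $R_i(t)=r$, the number $H$ of members of $G$ ranked below $i$ is hypergeometric, and
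$$|Q_i(t)-r|\le1+2|H-EH|.$$
As in (3.3), $\|H-EH\|_q\le C(1+\ell(r)L^{-1/2})$; for $r>N/2$ one counts the members ranked above $i$. So (3.4) applies to $Q_i(t)$ and $R_i(t)$ with $\eta=L^{-1/2}$.

Interchanging the two residuals of a pair preserves $P_t$. It reverses the sign of that pair's contribution to $Z(t)-\tilde Z(t)$ and leaves the other contributions unchanged. Khintchine's inequality and (3.4) therefore give
$$\|Z(t)-\tilde Z(t)\|_q\le Cm^{-1/20}\qquad\text{under }P_t.\tag{3.5}$$
The same holds with $s$ in place of $t$.

*The increment of $\tilde Z$.* Work under $P_s$ and fix $G$. Put
$$\psi_t(y)=b(Q_G(t,y)),\qquad \xi_i=d_i\{\psi_t(e_i(t))-\psi_s(e_i(s))\}\quad(i\in G).$$
Take $\delta=m^{-2}$, so that $\zeta_i\le2/m$. Both $Q_G(t,e_i(t))$ and $Q_G(t,e_i(s))$ differ from $Q_i(s)$ by at most $1+2\nu_i$. By Lemma 3.4 we may apply (3.4) at the point $s$, and we obtain
$$\Big\|\sum_G\xi_i^2\Big\|_q\le Cm^{-1/2},\qquad\|V\|_q\le C,\quad\text{where }V=\sum_G\{\psi_t(e_i(t))^2+\psi_t(e_i(s))^2\}.$$
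The first bound uses $\eta=1/m$. The second uses $r_i''=R_i(s)$ and $\eta=1$.

Let $E'$ denote expectation given the observations outside $G$. Conditionally on these, the $\xi_i$ are independent. Symmetrization and Khintchine's inequality give
$$\Big\|\sum_G(\xi_i-E'\xi_i)\Big\|_q\le Cm^{-1/4}.$$
Since $\sum_Gd_i=0$, we have, with $h_i=(t-s)\cdot x_i$,
$$\sum_GE'\xi_i=\sum_Gd_i\int\psi_t(y)\{f(y+h_i)-f(y)\}\,dy .$$
Factor $f(\cdot+h_i)-f$ as a difference of squares. Schwarz's inequality and Remark 2 bound the absolute value of this sum by $C|t-s|(E'V)^{1/2}$.

Summing over the groups,
$$\|\tilde Z(t)-\tilde Z(s)\|_q\le CLm^{-1/4}\le Cm^{-1/20}\qquad\text{under }P_s.\tag{3.6}$$
Combine (3.5) at $t$, (3.5) at $s$, and (3.6) by means of (3.2). □

LEMMA 3.6. *Let $m\ge4$ be an integer, and suppose $b(r)=0$ whenever $\rho(r)>m$. Let $\pi t$ be a point nearest to $t$ in an $m^{-5}$-net. Then*
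$$E\sup_{\mathbb B}|Z(t)-Z(\pi t)|\le C\max|b|.$$

PROOF. The supremum never exceeds $4m\max|b|$, so we may discard events of probability $C/m$. Let $\mathcal E$ be the set of $i$ such that $\rho(R_i(t))\le m$ for some $t\in\mathbb B$. We first show that, outside such an event,
$$NF_*(Y_i)\le C(m+z_i)^2\qquad\text{for all }i\in\mathcal E.\tag{3.7}$$

This is trivial if $m^2>N$. Otherwise, note that at least half of the indices have $z_j\le C$. By Chebyshev's inequality, with probability at least $1-8/m^2$, at least $m$ of these have $NF(Y_j)\le m^2$. If $R_i(t)\le m$, then $e_i(t)\le e_j(t)$ for one of them. Since $F^{1/2}$ is Lipschitz, (3.7) follows for this $i$. The upper ranks are treated in the same way.

The probability that some $i$ with $z_i>m$ satisfies the inequality in (3.7) is at most $CN^{-1}\sum z_i^21\{z_i>m\}\le C/m$. Thus we may suppose that
$$\mathcal E\subset\mathcal E'=\{i:z_i\le m,\ NF_*(Y_i)\le Cm^2\}.$$

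For each point $s$ of the net, form a graph on $\mathcal E'$ by joining $i$ and $j$ when $|e_i(s)-e_j(s)|\le2m^{-4}N^{-1/2}$. We have $P(i\in\mathcal E')\le Cm^2/N$. By (2.5), given $Y_i$, the probability that $j$ belongs to $\mathcal E'$ and is joined to $i$ is at most $Cm^{-3}/N$.

A forest with $k$ edges and no isolated vertices has at most $k$ components. The expected number of such forests in the graph is therefore at most $Cm^{2k}m^{-3k}$. Take $k=5K+1$ and sum over the net. Outside an event of probability $C/m$, every one of the graphs has fewer than $2k$ non-isolated vertices.

Let $s=\pi t$ and suppose $b(R_i(t))\ne b(R_i(s))$. Then $i\in\mathcal E$, and the order of $i$ and some $j\in\mathcal E$ differs at $s$ and $t$. Hence $i$ is not isolated in the graph of $s$. So $|Z(t)-Z(s)|\le4k\max|b|$. □

LEMMA 3.7. *Let $w\ge1$ be a power of 2. Suppose that at most $CNw^{-3}$ weights are nonzero and that $\max|b|\le w^{-5/4}$. Then*
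$$E\,1_\Omega\sup_{\mathbb B}|Z(t)-\mu|\le Cw^{-9/8}.$$

PROOF. Let $\chi_n(r)=\min\{1,(2^{-n}\rho(r)-1)_+\}$. Directly from (2.4), $\|b\chi_n\|\le C$. Let $Z_n$ be the statistic with scores $b\chi_n$; it vanishes for large $n$.

Let $t_n$ be a point nearest to $t$ in a $2^{-5(n+1)}$-net, and define $p$ by $2^p=2w^{45}$. Then
$$\begin{aligned}Z(t)-\mu={}&\{Z(t_p)-\mu\}+\{(Z-Z_p)(t)-(Z-Z_p)(t_p)\}\\&+\sum_{n\ge p}\{Z_n(t_{n+1})-Z_n(t_n)\}\\&+\sum_{n\ge p}\{(Z_n-Z_{n+1})(t)-(Z_n-Z_{n+1})(t_{n+1})\}.\end{aligned}$$
We bound the expected supremum on $\Omega$ of the absolute value of each term.

The first term involves at most $Cw^{225K}$ points. By (3.2) and (3.3) with $q=1800K$, it contributes at most $Cw^{1/8}w^{-5/4}$. The second term contributes at most $Cw^{-5/4}$, by Lemma 3.6.

The $n$th term of the first series involves at most $C2^{10Kn}$ pairs of points. Lemma 3.5 with $m=2^n$ and $q=400K$ bounds its contribution by $C2^{n/40}2^{-n/20}$.

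The $n$th term of the second series has scores that are bounded by $C2^{-n/4}$ and vanish for $\rho>2^{n+2}$. It contributes at most $C2^{-n/4}$, by Lemma 3.6.

Since $2^{-p/40}\le w^{-9/8}$, the lemma follows. □

It remains to treat the terms that are too large for Lemma 3.7. The exponent 3 is critical here. Let $w_i$ be the least of the numbers $1,2,4,\dots$ with $z_i\le w_i$. By Assumption 3,
$$\#\{i:w_i=w\}\le CNw^{-3}.\tag{3.8}$$

LEMMA 3.8. *Let $\|b\|\le1$ and*
$$J(t)=\sum_iw_i|b(R_i(t))|\;1\{|b(R_i(t))|>w_i^{-5/4}\}.$$
*There is $M$, independent of $N$ and $b$, such that $P(\Omega\cap\{\sup_{\mathbb B}J>M\})\le\varepsilon$.*

PROOF. For $\lambda\in2^{\mathbb Z}$ let $n_\lambda(t)$ be the number of $i$ with $w_i>(2\lambda)^{-4}$ and $w_i|b(R_i(t))|>\lambda$. Then
$$J(t)\le\sum_\lambda2\lambda\,n_\lambda(t).$$

Fix $\lambda$ and $s\in\mathbb B$. Put $\delta=T$ if $\lambda\ge1$, and $\delta=\lambda^4$ otherwise. For $h\ge1$ put $v_i(h)=h(1+\delta w_i)$. Let $\mathcal A_h$ be the set of pairs $(i,r)$ such that $w_i>(2\lambda)^{-4}$ and some $r'$ satisfies
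$$|b(r')|>\lambda/w_i,\qquad|r'-r|\le v_i(h)\,(\ell(r)+v_i(h)).$$
By Lemma 3.2(ii) and (3.8), with $w$ running through $1,2,4,\dots$,
$$\frac{|\mathcal A_h|}N\le Ch^2\sum_{w>(2\lambda)^{-4}}\Big[(w^{-3}+\delta w^{-2})\,\#\{b^*>\lambda/w\}+w^{-1}1\{w>\lambda\}\Big].$$
Now $\#\{b^*>\lambda/w\}\le Cw^2\lambda^{-2}$. Moreover,
$$\sum_ww^{-2}\#\{b^*>\lambda/w\}=\sum_r\ \sum_{w>\lambda/b^*(r)}w^{-2}\le C\lambda^{-2}.$$
Consequently
$$|\mathcal A_h|/N\le Ch^2\eta,\qquad\eta=\min(\lambda^2,\lambda^{-1}).\tag{3.9}$$

Let $H_i$ be the least $h\in\{1,2,4,\dots\}$ for which $\nu_i\le v_i(h)(\ell(R_i(s))+v_i(h))$. Lemma 3.4 gives $P_s(H_i=h\mid R_i(s)=r)\le Ch^{-q}$ for every $q$. Let $V_h$ count the $i$ with $H_i=h$ and $(i,R_i(s))\in\mathcal A_h$. Then
$$\sup_{|t-s|\le\delta}n_\lambda(t)\le\sum_hV_h,\qquad E_sV_h\le Ch^{2-q}\eta.\tag{3.10}$$

For $\lambda\ge1$, take $s=0$ to get $E\sup_{\mathbb B}n_\lambda\le C/\lambda$.

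For $\lambda<1$, put $h_0=\lambda^{-1/2}$ and $k=4K+1$. By (3.10) with $q$ large, the $P_s$-probability that $V_h\neq0$ for some $h>h_0$ is at most $C\lambda^k$. The $P_s$-probability that $k$ indices have $(i,R_i(s))\in\mathcal A_{h_0}$ is at most
$$\frac{|\mathcal A_{h_0}|^k}{N(N-1)\cdots(N-k+1)}\le C\lambda^k,$$
by (3.9). Summing over a $\lambda^4$-net and using (3.2), we obtain
$$P\big(\Omega\cap\{\sup_{\mathbb B}n_\lambda\ge k\}\big)\le C\lambda,\qquad E\,1_\Omega\sup_{\mathbb B}n_\lambda\le C\lambda^{-4K}.$$

Take $\Lambda$ large. Outside a subset of $\Omega$ of probability $C/\Lambda\le\varepsilon/2$, we have $n_\lambda\equiv0$ for all $\lambda>\Lambda$ and $n_\lambda<k$ for all $\lambda<1/\Lambda$. These values of $\lambda$ contribute at most $4k$ to $J$. Markov's inequality handles the finitely many others. □

PROOF OF THEOREM 3.2. Let $\|b\|=1$. Let $\tilde c_i$ be a fixed coordinate of $c_i-\bar c$, and put $X(t)=\sum\tilde c_ib(R_i(t))$. Then $EX(0)^2\le C$.

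For $w=1,2,4,\dots$ let $b_w$ be $b$ clipped at $\pm w^{-5/4}$, so that $\|b_w\|\le1$. Let $Z^{(w)}$ have scores $b_w$ and weights $(\tilde c_i/w)1\{w_i=w\}$. Then
$$\Big|X(t)-\sum_wwZ^{(w)}(t)\Big|\le J(t).$$
By (3.8) and Lemma 3.7,
$$E\,1_\Omega\sum_ww\sup_{\mathbb B}|Z^{(w)}(t)-Z^{(w)}(0)|\le C\sum_ww^{-1/8}\le C.$$
Together with Lemma 3.8 and $P(\Omega)\ge1-\varepsilon$, this proves the theorem, since $\varepsilon$ was arbitrary. □

PROOF OF THEOREM 3.1. Both $S_N$ and $\gamma$ are linear in $\varphi$, and $|\gamma|\le I^{1/2}\|\varphi\|_2$. By Theorem 3.2 and Lemma 3.1, the functions $\varphi$ that satisfy (L) form a closed subspace of $L^2$. It is therefore enough to treat $\varphi(u)=u^k$. This case is known [3]; we include the short argument.

Put $\psi=F^k$. By [2, Theorem V.1.5a], $S_N(t)-\sum x_i\psi(e_i(t))\to0$ in $P_t$-probability. By Lemma 3.3 the same is true under $P$. The derivative $\psi'$ is bounded and uniformly continuous, and $\int\psi'f=\gamma$. Hence, for each fixed $t$,
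$$U(t):=S_N(t)-S_N(0)+\gamma\Sigma t\to0\quad\text{in probability}.$$

The scores are nondecreasing, so the rearrangement inequality gives $(S_N(t)-S_N(s))\cdot(t-s)\le0$. Fix $\eta\in(0,1)$ and a finite set that is $\eta/2$-dense in the ball of radius $T+1$. For $t\in\mathbb B$ with $U(t)\ne0$, choose $s$ in this set within $\eta/2$ of $t-\eta U(t)/|U(t)|$. Then $|U(t)|\le3|U(s)|+C\eta$, which proves (L). □

**4. Necessity of the conditions.** In this section
$$M_N(\varphi)=\sup_{|t|\le1}|S_N(\Delta^0+t)|.$$
For the scores considered below, $S_N(\Delta^0)$ has bounded second moments. Thus (L) fails whenever $M_N(\varphi)$ is not bounded in probability.

THEOREM 4.1. *Let Assumption 2 hold and Assumption 3 fail, and use the exact scores. There are a symmetric strongly unimodal density $f$ with $I<\infty$ and a function $\varphi\in L^2(0,1)$ for which $M_N(\varphi)$ is not bounded in probability. If moreover $\limsup N^{-1/3}\max_iz_i=\infty$, then such a $\varphi$ exists for every $f$ satisfying Assumption 1.*

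THEOREM 4.2. *Let $K=1$ and $c_i=(-1)^i$, and use the approximate scores. For every $f$ satisfying Assumption 1 there is a continuous $\varphi$ on $[0,1]$ for which $M_N(\varphi)$ is not bounded in probability.*

Both proofs use the following form of Banach's uniform boundedness principle.

LEMMA 4.1. *Let $\Phi$ be $L^2(0,1)$ with exact scores, or $C[0,1]$ with approximate scores. Suppose that $\varphi_k\to0$ in $\Phi$ and that $P(M_{N_k}(\varphi_k)>\frac12)\ge3p>0$ for all $k$. Then, for all $\varphi$ outside a set of first category, $M_N(\varphi)$ is not bounded in probability.*

PROOF. Each $M_N$ is a random continuous seminorm. Hence the sets
$$\Phi_j=\{\varphi:\sup_NP(M_N(\varphi)>j)\le p\},\qquad j=1,2,\dots,$$
are closed. If $\Phi_j$ contained a ball, we would have $\sup_NP(M_N(\varphi)>2j)\le2p$ for all $\varphi$ near zero. This fails for $\varphi=4j\varphi_k$. So every $\Phi_j$ is nowhere dense. □

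PROOF OF THEOREM 4.1. The idea is to let an observation with a large regressor meet a narrow peak of $\varphi$ as $t$ varies.

Since Assumption 3 fails, along a subsequence there are a signed coordinate vector $\mathbf v$, a number $\xi=\xi_N>0$ and a set $\mathcal I$ of $n=n_N\ge1$ indices such that
$$\mathbf v\cdot x_i\ge\xi\quad(i\in\mathcal I),\qquad B_N:=n\xi^3N^{1/2}\to\infty.$$
Under the additional hypothesis we take $n=1$. Put $u_N=1/(4n)$ and $\epsilon_N=B_N^{-1/2}$. Thin the subsequence so that $\sum\epsilon_N<\infty$. Assumption 2 gives $n\xi^2\le C$, that is, $\xi\le Cu_N^{1/2}$.

*The density.* We need intervals $\mathcal J_N\subset(0,4u_N)$, of length between $cu_N$ and $u_N$ for some fixed $c>0$, on which
$$f(F^{-1}(u))\ge\epsilon_Nu_N^{1/2}\tag{4.1}$$
for large $N$. When $n=1$, every $f$ admits a fixed interval of this kind.

In general, take $\mathcal J_N=[u_N,2u_N]$. Summing along the subsequence, put
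$$\omega(u)=\sum_N\epsilon_Nu_N^{-1/2}\min(u,1-u,u_N),\qquad F^{-1}(u)=\int_{1/2}^u\frac{dv}{\omega(v)}.$$
The function $\omega$ is concave and symmetric, and it vanishes at 0 and 1. So $f=\omega\circ F$ is symmetric and strongly unimodal. It satisfies (4.1), and $I=\int\omega'^2\le2(\sum\epsilon_N)^2$.

*The scores.* Divide $\mathcal J_N$ into at most $Cu_N^{1/2}/(\epsilon_N\xi)$ intervals of length at most $\epsilon_N\xi u_N^{1/2}$, with left endpoints $v_l$. Let $\varphi_N$ equal $1/\xi$ within distance $B_N^{1/4}(u_N/N)^{1/2}$ of some $v_l$, and zero elsewhere. Then
$$\|\varphi_N\|_2^2\le\frac{CB_N^{1/4}u_N}{\epsilon_N\xi^3N^{1/2}}\le CB_N^{-1/4}\to0.$$

*The lower bound.* Fix $i\in\mathcal I$ and $y$ with $F(y)\in\mathcal J_N$. By (4.1) there are $l$ and $t=\tau\mathbf v$, $0\le\tau\le1$, with $F(y-t\cdot x_i)=v_l$. Set $Y_i=y$ and give the other observations their law under $P_t$. Then $R=R_i(t)$ is one plus a binomial $(N-1,v_l)$ variable.

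For an independent uniform sample, $E(U_N^{(R)}-v_l)^2\le Cu_N/N$. By Chebyshev's inequality, $\xi a_N(R)\to1$ in probability. Given $R$, the other ranks are uniformly distributed, so $\sum_{j\ne i}x_ja_N(R_j(t))$ has second moment at most $C\|\varphi_N\|_2^2$.

It follows that $\mathbf v\cdot S_N(t)>\frac12$ with probability tending to one, uniformly in $i$ and $y$. This event involves only the $Y_j$ with $j\ne i$. By Lemma 3.3, its probability also tends to one uniformly under $P$.

With probability at least $1-nu_N=\frac34$, no other $j\in\mathcal I$ has $F(Y_j)\in\mathcal J_N$. Integrating over $y$ and summing over the resulting disjoint events gives
$$P(M_N(\varphi_N)>\tfrac12)\ge n|\mathcal J_N|(\tfrac34-o(1))\ge c/8$$
for large $N$ in the subsequence. Apply Lemma 4.1. □

COROLLARY 4.1. *Let $c_1,c_2,\dots$ be i.i.d. with finite nonsingular covariance matrix and independent of the errors. Fix $f$ satisfying Assumption 1, and use the exact scores. If $E|c_1|^3<\infty$, then for almost every realization of the regressors (L) holds for all $\varphi\in L^2$. If $E|c_1|^3=\infty$, then for almost every realization it fails for some $\varphi\in L^2$.*

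PROOF. The strong law gives Assumption 2, and in the first case also Assumption 3. In the second case the Borel–Cantelli lemma gives $\limsup N^{-1/3}|c_N|=\infty$ almost surely. □

PROOF OF THEOREM 4.2. Let $N$ be even. Let $\eta_k(t)$ be the value of $c_i$ for the index with $R_i(t)=k$. Put
$$\delta_r(t)=\eta_{2r}(t)-\eta_{2r-1}(t),\qquad V(s,t)=N^{-1}\sum_{r\le N/2}\delta_r(s)\delta_r(t).$$
We claim that, in probability,
$$V(s,s)\to1,\qquad V(s,t)\to0\quad(s\ne t).\tag{4.2}$$
By Lemma 3.3 we may work under $P_s$, and so we may take $s=0$. The first assertion is then the law of large numbers for a random arrangement of signs.

For the second, let $r,r'$ be uniform on $\{1,\dots,N/2\}$, independent of each other and of the data. Then
$$4EV(0,t)^2=E\,\delta_r(0)\delta_{r'}(0)\delta_r(t)\delta_{r'}(t).\tag{4.3}$$
Interchange the values of the two observations whose ranks at 0 are $2r-1$ and $2r$. This preserves the law and reverses the sign of $\delta_r(0)$. It leaves $\delta_{r'}(0)$ unchanged if $r'\ne r$.

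Let $i$ be either of the two indices. Since $f(Y_i)$ is bounded away from zero in probability and $f$ is uniformly continuous, the two values differ by $O_P(1/N)$. As $f$ is bounded, with probability tending to one no interval of length $N^{-1}\log N$ contains more than $C\log N$ residuals $e_j(t)$. So, with probability tending to one, the interchange affects $\eta_k(t)$ only for $k$ within $C\log N$ of one of the two ranks $R_i(t)$.

Donsker's theorem, applied to each of the two samples, gives uniformly in $j$
$$R_j(t)-R_j(0)=-N^{1/2}tc_jf(Y_j)+o_P(N^{1/2}).$$
Hence, with probability tending to one, the affected ranks avoid $2r-1$ and $2r$. By independence they also avoid $2r'-1$ and $2r'$. The bounded product in (4.3) is thus replaced by its negative with probability tending to one, so its expectation tends to zero. This proves (4.2).

Now take scores $a_N(2r)=-a_N(2r-1)=\epsilon_r$, where the $\epsilon_r$ are independent random signs. Then $S_N(t)=N^{-1/2}\sum\epsilon_r\delta_r(t)$. Apply the central limit theorem conditionally on the data. By (4.2), the values of $S_N$ at finitely many distinct points converge in law to independent standard normal variables.

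For each $k$ there are therefore an $N_k$ and a fixed choice of signs with $P(\sup_{|t|\le1}|S_{N_k}(t)|>k)>\frac12$. Interpolate these scores linearly and divide by $k$. This gives continuous functions $\varphi_k$ with $\sup|\varphi_k|\le1/k$, to which Lemma 4.1 applies. □

**5. Estimation of the parameter $\Delta$.** The estimate of [7] minimizes $\sum_j|S_{Nj}(\Delta)|$ over all of $\mathbb R^K$. For non-monotone scores the search must be localized. For example, take two samples of equal size and $\varphi(u)=\varphi(1-u)$. Then $S_N(\Delta)=0$ for every shift large enough to separate the samples.

Let $\tilde\Delta=\Delta^0+O_P(1)$ be a preliminary estimate, such as the Wilcoxon estimate [3]. Let $\hat\Gamma$ be the matrix with columns $S_N(\tilde\Delta)-S_N(\tilde\Delta+\mathbf v_j)$, where the $\mathbf v_j$ are the coordinate vectors. Put
$$\varrho=1+|\hat\Gamma^{-1}S_N(\tilde\Delta)|,$$
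with $\varrho=1$ if $\hat\Gamma$ is singular. Let $D_N$ be the set of minimizers of $\sum_j|S_{Nj}(\Delta)|$ over $|\Delta-\tilde\Delta|\le\varrho$. It is nonempty, because $S_N$ takes finitely many values.

THEOREM 5.1. *Let Assumptions 1–3 hold, let $\varphi\in L^2(0,1)$ have $\gamma\neq0$, and use the exact scores. Put $\hat\Delta=\Delta^0+(\gamma\Sigma)^{-1}S_N(\Delta^0)$. Then $\sup_{\Delta\in D_N}|\Delta-\hat\Delta|\to0$ in probability, and $\hat\Delta-\Delta^0$ is asymptotically normal $(0,\gamma^{-2}A^2\Sigma^{-1})$.*

PROOF. By [2, Theorem V.1.5a], $S_N(\Delta^0)$ is asymptotically normal $(0,A^2\Sigma)$. By Theorem 3.1,
$$S_N(\Delta)=\gamma\Sigma(\hat\Delta-\Delta)+o_P(1)\tag{5.1}$$
uniformly on any ball about $\Delta^0$ of radius $O_P(1)$. Hence $\hat\Gamma\to\gamma\Sigma$ in probability, and $\varrho=1+|\hat\Delta-\tilde\Delta|+o_P(1)$.

With probability tending to one, the region of search therefore contains $\hat\Delta$. So the minimum is $o_P(1)$, and (5.1) gives the assertion. □

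The choice $\varphi=\varphi(\cdot,f)$ is permitted for every density with finite Fisher information. It gives $\gamma=A^2=I$, and so the efficient covariance matrix $(I\Sigma)^{-1}$, which [7] obtains for strongly unimodal $f$. Efficient estimates for general $f$ can also be built with Le Cam's discretization of the preliminary estimate [10]. Theorem 5.1 shows that, with exact scores and under Assumption 3, discretization is unnecessary.
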